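# Learning beyond the nullspace from saturated data: amplitude invariance when saturation precedes compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal model cannot be learned from the outputs of a single incomplete linear operator, and invariance to amplitude does not change this. We show that the obstruction disappears when the signal saturates before it is compressed. Consider noiseless measurements $y=A\eta(x)$, where $\eta$ clips each entry of $x\in\mathbb R^n$, and a signal distribution of dimension $k$ whose null sets are invariant under scaling. For almost every $A$ with $m>k+1$ rows, whatever $n$, the law of $y$ determines the law of $\eta(x)$ and the support of $x$ among all distributions with this invariance. For integer $k$ the bound is sharp, and it exceeds the worst-case requirement of supervised recovery by one measurement. If clipping is replaced by an injective, real-analytic, non-polynomial response, the same bound identifies the whole distribution. Here $k$ is a box-counting dimension, and any independent random gain with a density suffices. Finally, we consider Gaussian $A$, finitely many noisy samples, and signals with well-spread magnitudes whose rescalings are covered by the training set. A convex self-supervised loss then recovers $\eta(x)$, with noise amplified by $(n/m)^2$ up to logarithms. With enough measurements and row-wise noise, an exhaustive search attains the optimal exponent $3/2$.

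## 1 Introduction

In an inverse problem, a signal $x\in\mathbb R^n$ must be estimated from
$$y=h(x)+\epsilon\in\mathbb R^m .$$
When $m<n$, this requires a model of the signals. Models are usually learned from ground truth, which many applications cannot provide. Self-supervised methods try to learn them from measurements instead.

If $h$ is a fixed matrix $A$, the measurements say nothing about the model in the nullspace of $A$. The two established remedies are to use several operators, or to assume a spatial symmetry such as invariance to shifts (Chen et al., 2021; Tachella et al., 2023). Amplitude invariance is easier to justify than either, since a random source level or exposure produces it. But scaling commutes with $A$, so it is useless for linear problems.

Sechaud et al. (2026) showed that amplitude invariance does help when $h$ is the clipping map $\eta$. Their identification result reads the model off the unsaturated samples, so it needs all $n$ entries to be observed. This leaves open whether amplitude invariance can reveal directions that are not observed at any amplitude. We study the operator
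$$h(x)=A\,\eta(x),\qquad A\in\mathbb R^{m\times n},\tag{1}$$
which describes saturable elements followed by a compressive read-out. Unsaturated samples now pose exactly the unsolvable linear problem. We show that the saturated samples solve it.

Our contributions are the following.

- **Identification from $k+2$ measurements.** For a $k$-dimensional distribution with scale-invariant null sets and almost every $A$ with $m>k+1$, noiseless data determine the law of $\eta(x)$ among all distributions with such null sets (Theorem 1). The matrix may also be a low-pass filter with generic column gains. For integer $k$, the result fails with $k+1$ measurements (Proposition 1).
- **Smooth responses.** For an injective real-analytic response, a number of generic measurements independent of $n$ suffices if and only if the response is not a polynomial (Theorem 2 and Proposition 2). This concerns noiseless data, small box-counting dimension and a continuously distributed amplitude.
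- **A convex loss.** For Gaussian $A$ and noisy, unpaired samples, we give a loss whose near-minimizers recover $\eta(x)$ for every well-spread signal whose rescalings are covered by the data (Theorem 3). We also find the optimal exponent of noise amplification, for row-wise noise and sufficiently many measurements (Theorem 4).

Section 2 reviews related work, Section 3 treats identification and recovery, and Section 4 treats learning from finite data. The longer proofs are in the appendices.

## 2 Related work

### 2.1 Self-supervised learning for inverse problems

The closest results are the sensing theorems of Tachella et al. (2023) for linear operators. A model of box-counting dimension $k$ is identified by $G$ generic operators if $m>k+n/G$. It is identified by one generic operator and a cyclic symmetry if $m>2k+1+\max_j c_j$, where the $c_j$ are the multiplicities of the group action. Tachella and Jacques (2023) treat one-bit measurements, again through several operators or a group that moves the nullspace.

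Splitting losses have guarantees under equivariance (Sechaud et al., 2025; Walder et al., 2026) and in nonlinear tomography (Haltmeier et al., 2026). Tachella and Davies (2026) survey the field. Blind compressed sensing with one operator needs constraints on the dictionary (Gleichman and Eldar, 2011). Our results use one operator, no spatial symmetry and no parametric model.

### 2.2 Signal recovery with a known model

Foucart and Needham (2017) and Sechaud et al. (2026) give recovery guarantees for the opposite order, $\eta(Ax)$. In that order the nullspace of $A$ cannot be learned, because scaling preserves it. Alberti et al. (2026) bound the number of random measurements needed for analytic inverse problems when the model is known.

For linear measurements, Barański et al. (2020, Theorem 1.4), improving on Alberti et al. (2019), prove the following. If a measure is carried by a set of Hausdorff dimension less than $m$, then almost every linear map into $\mathbb R^m$ is injective on a set of full measure. We use their combination of dimension counting and Fubini's theorem. The proof of Theorem 2 also adapts a linear-dependence argument of Sauer et al. (1991) and Tachella et al. (2023).

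### 2.3 Nonlinearity as a source of information

Saturation extends resolution in microscopy (Gustafsson, 2005), and nonlinear interactions help in inverse problems for wave equations (Kurylev et al., 2018). Second differences expose the hidden units of a ReLU network that can be queried (Carlini et al., 2020). In these works the same object is probed repeatedly with controlled inputs. Here each signal is seen once, at an unknown amplitude.

The role of polynomials in Section 3.4 recalls their role in universal approximation (Leshno et al., 1993). Randomizing the columns of a structured matrix is familiar from Krahmer and Ward (2011).

## 3 Analysis for model identification and signal recovery

### 3.1 Problem formulation

Let $\eta(t)=\max(-1,\min(1,t))$, applied entrywise. Images correspond to nonnegative signals. The matrix $A$ is known, and we take $m\le n$ in (1).

We write $T_\#P$ for the law of $T(x)$ when $x\sim P$, and $u_S$ for the vector $u$ with its entries outside $S$ set to zero. We write $\dim$ for Hausdorff dimension, and $\dim P\le k$ if $P$ is carried by a Borel set of dimension at most $k$. Since $\eta$ is Lipschitz, $\dim\eta_\#P\le\dim P$.

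The only probability distribution that is exactly scale invariant is the point mass at zero. We use a much weaker property.

**Definition 1.** A distribution $P$ is *approximately scale invariant* if $P(E)=0$ implies $P(gE)=0$ for every $g>0$.

This holds whenever $x=gx_0$, where $x_0$ has any law and the gain $g$ is independent of $x_0$ with a positive density on $(0,\infty)$. Exponential and log-normal gains are examples. The learner knows neither the gains nor their law.

We ask two questions.

1. *Model identification:* if an approximately scale invariant $Q$ produces the same law of $y$ as the true distribution $P$, what must $Q$ and $P$ share?
2. *Signal recovery:* does a reconstruction function designed for $Q$ work for $P$?

No assumption is made on the dimension of $Q$.

### 3.2 Model identification

**Example 1.** Let $x=gx_0$ with $x_0$ fixed. Without clipping, $x_0$ and $x_0+z$ give the same data for every $z\in\ker A$. With clipping, $g\mapsto A\eta(gx_0)$ is a polygonal path. When entry $j$ saturates, the velocity changes by $-x_{0,j}Ae_j$. If the magnitudes are distinct, the path therefore displays the entries of $x_0$ one at a time.

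For a general model the data do not come as paths, and a false signal might follow pieces of several true paths. The next theorem rules this out.

**Theorem 1.** *Let $P$ be approximately scale invariant with $\dim\eta_\#P\le k$, and let $m>k+1$. For almost every $A\in\mathbb R^{m\times n}$:*

*(i) there is a Borel function $f$ with $f(A\eta(x))=\eta(x)$ for $P$-almost every $x$;*

*(ii) every approximately scale invariant $Q$ with $(A\eta)_\#Q=(A\eta)_\#P$ satisfies $\eta_\#Q=\eta_\#P$.*

*The same holds for $A=B\,\mathrm{diag}(\gamma)$ and almost every $\gamma\in\mathbb R^n$, where $B$ is any fixed matrix in which every $\ell$ columns are linearly independent, for some integer $\ell$ with $k+1<\ell\le m$.*

Thus the compressed data determine everything that the uncompressed data would. For example, $B$ may return the $2r+1$ lowest real Fourier coefficients, with $k+1<2r+1\le n$. Every $2r+1$ of its columns are independent by the Vandermonde determinant.

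The proof, in Appendix A, starts from the most saturated signals. At very large gain, any signal is clipped to one of finitely many sign vectors, and a generic $A$ cannot confuse these with other points of the model. We then lower the gain. Given one linear piece of the clipped path, the next piece is determined by finitely many choices and one real number, the gain at which the path turns. Each step therefore involves a family of dimension $k+1$, and this dimension does not grow from step to step.

The extra parameter has a real cost.

**Proposition 1.** *Let $k\ge1$ and $n\ge k+2$ be integers. There is an approximately scale invariant $P$ with $\dim P\le k$ that has the following property. For every $A\in\mathbb R^{(k+1)\times n}$ of full rank and without a zero column, some approximately scale invariant $Q$ with $\dim Q\le k$ has $(A\eta)_\#Q=(A\eta)_\#P$ and $\eta_\#Q\ne\eta_\#P$.*

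### 3.3 Signal recovery

**Corollary 1.** *In Theorem 1(ii), $P$ and $Q$ agree on the open cube $(-1,1)^n$ and have the same null sets, hence the same support. A function that recovers $x$ from $y$ at $Q$-almost every point of a set does so at $P$-almost every point of that set. If moreover, under both distributions, $\|x\|_\infty$ is nonzero, independent of $x/\|x\|_\infty$, and has the same law, then $P=Q$.*

*Proof.* The map $\eta$ is the identity on the open cube and sends no other point into it, so $P$ and $Q$ agree there. By Definition 1, a set $E$ is null if and only if $(E/j)\cap(-1,1)^n$ is null for every integer $j\ge1$. Hence the null sets agree, which also gives the statement on recovery. In the last case the cube has positive probability, and the law of $x/\|x\|_\infty$ equals its conditional law given the cube. ∎

So a generative model with a log-normal gain that matches the law of the measurements exactly, in the manner of Bora et al. (2018), has learned the true signal set.

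For integer $k$, a learner who knows $P$ can recover $\eta(x)$ from $k+1$ generic measurements, by the theorem of Barański et al. Fewer do not suffice in general, as a mixture of Gaussians on two generic $k$-dimensional subspaces shows. By Theorem 1 and Proposition 1, the absence of ground truth therefore costs exactly one measurement in the worst case.

A comparison also holds with no assumption on dimension.

**Corollary 2.** *Let $P$ be approximately scale invariant. Suppose that, for a set of matrices $A\in\mathbb R^{m_0\times n}$ of positive measure, some Borel function recovers $\eta(x)$ from $A\eta(x)$ almost surely. Then Theorem 1 applies with $k=m_0$, so $m_0+2$ generic measurements suffice without ground truth.*

Proposition 1 and Corollary 2 are proved in Appendix B.

### 3.4 Smooth saturation

Theorem 1 uses the corners of $\eta$ and gains of every size. For smooth responses a different mechanism applies, and an arbitrarily small range of gains is enough.

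**Definition 2.** A distribution has *continuous amplitude* if the law of $qx$ tends to the law of $x$ in total variation as $q\to1$.

This holds for $x=gx_0$ whenever $g>0$ is independent of $x_0$ and has a density. For instance, $g$ may be uniform on $[0.99,1.01]$.

**Theorem 2.** *Let $\Phi:\mathbb R^n\to\mathbb R^p$ be real-analytic. Assume that for all $q>1$, $r\ge1$ and $\alpha\in\mathbb R^r$, the map*
$$v\mapsto\Phi(q^rv)-\sum_{j=0}^{r-1}\alpha_j\Phi(q^jv)\tag{2}$$
*has countable level sets. Let $P$ have continuous amplitude and be carried by countably many bounded sets of upper box-counting dimension at most $k$. If $m>k+1$, then for almost every $A\in\mathbb R^{m\times p}$:*

*(i) $\Phi(x)$ is $P$-almost surely a Borel function of $A\Phi(x)$;*

*(ii) every $Q$ with continuous amplitude and $(A\Phi)_\#Q=(A\Phi)_\#P$ satisfies $\Phi_\#Q=\Phi_\#P$. If $\Phi$ is injective, then $Q=P$.*

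*The assumption on (2) holds for $\Phi(x)=\varphi(Hx)$ whenever $H$ is an injective matrix and $\varphi:\mathbb R\to\mathbb R$, applied entrywise, is real-analytic and not a polynomial.*

This covers soft clipping, $\varphi=\tanh$, and exponential attenuation, $\varphi(t)=e^{-t}$. The proof is in Appendix C. Polynomials are true exceptions.

**Proposition 2.** *Let $\varphi$ be a polynomial with $d$ nonconstant monomials, let $md<n$, and let $g$ be log-normal. There is $x_0\in\mathbb R^n$ such that, for almost every $A\in\mathbb R^{m\times n}$, some $x_0'\neq x_0$ satisfies $A\varphi(gx_0')=A\varphi(gx_0)$ for all $g$. So even the one-dimensional distribution of $gx_0$ is not identified.*

*Proof.* Let $e_1,\dots,e_d$ be the exponents. The curve $g\mapsto A\varphi(gv)$ depends on $v$ only through $F_A(v)=(Av^{e_1},\dots,Av^{e_d})\in\mathbb R^{md}$, with entrywise powers. For each $A$, the polynomial map $F_A$ has constant rank, less than $n$, near almost every $v$. Such a $v$ is not isolated in its level set. By Fubini's theorem, some $x_0$ has this property for almost every $A$. The laws of $gx_0$ and $gx_0'$ differ because their means differ. ∎

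## 4 Self-supervised learning approach

We return to clipping. The data are now
$$y_i=A\eta(x_i)+\epsilon_i,\qquad \|\epsilon_i\|\le\varepsilon,\qquad i=1,\dots,N,$$
with $N\ge2$ and $0<\varepsilon\le\sqrt n$. The signals $x_i$ are arbitrary but fixed before $A$ is drawn, and $A$ has independent $\mathcal N(0,1/m)$ entries. We add the trivial sample $x_0=0$, $y_0=0$. The letters $C,c$ denote positive absolute constants.

The goal is to recover the vectors $\eta(x_i)$. This gives $x_i$ itself for unsaturated samples, and reduces the others to ordinary declipping.

### 4.1 Loss function

The second difference
$$\eta((1-\delta)gx)-2\eta(gx)+\eta((1+\delta)gx)\tag{3}$$
vanishes except at the entries that saturate between the gains $(1-\delta)g$ and $(1+\delta)g$. It is therefore sparse, even when $x$ is not. We search the data for triples that behave in this way.

Fix an integer $s\ge1$. Let $\Delta$ be the CoSaMP decoder with sparsity $s$, run for $\lceil\log_2(5\sqrt n/\varepsilon)\rceil$ iterations. Its output is $s$-sparse. If $A$ has restricted isometry constant at most $0.1$ at order $4s$, then (Needell and Tropp, 2009)
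$$\|\Delta(Aw+e)-w\|\le\varepsilon+20\|e\|\quad\text{for all $s$-sparse $w$ with }\|w\|\le5\sqrt n.\tag{4}$$

For each triple $\mathbf i\in\{0,\dots,N\}^3$, set
$$r_{\mathbf i}=y_{i_1}-2y_{i_2}+y_{i_3},\qquad w_{\mathbf i}=\Delta(r_{\mathbf i}).$$
We *accept* the triple if $\|r_{\mathbf i}-Aw_{\mathbf i}\|\le200\varepsilon$. For estimates $f_1,\dots,f_N\in[-1,1]^n$ and $f_0=0$, define
$$\mathcal L(f)=\max_{\mathbf i\text{ accepted}}\ \|f_{i_1}-2f_{i_2}+f_{i_3}-w_{\mathbf i}\|.\tag{5}$$

The loss uses no gains and no pairing of samples. It is convex, and minimizing it is a second-order cone program of size polynomial in $N$ and $n$. The $f_i$ may also be the clipped outputs of a bias-free network.

### 4.2 Reconstruction guarantee

**Definition 3.** Let $0<\delta\le1/2$ and $R\ge2$. A signal $x$ is *$(s,\delta)$-spread* if, for every $t>0$, at most $s$ of its entries have magnitude in $[t/(1+\delta),\,t/(1-\delta)]$. It is *covered up to gain $R$* if, for every $g\in[0,R]$, some sample satisfies $\|\eta(x_i)-\eta(gx)\|\le\varepsilon$.

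Some spread is needed. If all entries of $x$ have the same magnitude, then $\eta(gx)$ is a multiple of $x$, and clipping adds no new direction.

**Theorem 3.** *Suppose $m\ge C(\log N+s\log(en/s))$. With probability at least $1-2e^{-cm}$, the following holds for all noise vectors of norm at most $\varepsilon$. The minimum of $\mathcal L$ is at most $220\varepsilon$. Moreover, for every $f$ as in (5), and every sample $x_i$ that is $(s,\delta)$-spread and covered up to gain $R$,*
$$\|f_i-\eta(x_i)\|\le\frac{8\,(1+\log(1+2\rho))}{\delta^2}\,\big(\mathcal L(f)+220\varepsilon\big)+\frac{4\sqrt n}{R},\qquad\rho=\max(1,\|x_i\|_\infty).$$

Take $s$ of order $m/\log(en/m)$. If the histogram of the log-magnitudes of $x_i$ has bounded density, then $\delta$ can be taken of order $s/n$. The noise is then amplified by $(n/m)^2$, up to logarithms.

The dimension of the model enters only through coverage. Suppose that the samples are independent and lie in a cone $\mathcal X$, and that $\eta_\#P$ gives mass at least $(c\theta)^k$ to each ball of radius $\theta\sqrt n$ centred in $\eta(\mathcal X)$. A union bound over a net shows that about $(C/\theta)^k\,k\log(C/\theta)$ samples give coverage at $\varepsilon=2\theta\sqrt n$. The condition on $m$ then involves $\log N\approx k\log(C/\theta)$.

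The proof, in Appendix D, rests on a maximum principle. Along the path $g\mapsto\eta(gx_i)$, the error has small second differences, vanishes at $g=0$ and stays bounded.

### 4.3 Optimal sensitivity to noise

Call the noise *row-wise* if its $l$-th entries depend on $A$ only through the $l$-th row. Quantization and independent noise are examples.

**Theorem 4.** *(a) Fix $s,\delta,R$ and $\rho\ge1$. Suppose that the noise is row-wise, $m$ is even, and*
$$m\ge C\big(\delta^{-1}\log(\rho R)\log N+s\log(en/s)\big).$$
*There is an estimator, based on exhaustive search, that has the following property with probability at least $1-4e^{-cm}$. For every sample with $\|x_i\|_\infty\le\rho$ that is $(s,\delta)$-spread and covered up to gain $R$,*
$$\|\hat u_i-\eta(x_i)\|\le C\Big(\delta^{-3/2}\sqrt{\log(\rho R)}\;\varepsilon+\frac{\sqrt n}{R}\Big).$$

*(b) Let $\kappa=n/m\ge C$ and $m\ge C\log n$. Let $x_l=\sigma_l/(1+l/n)$, $l=1,\dots,n$, with independent uniform signs $\sigma_l$. With probability at least $1-e^{-cm}$ over $A$, there is a row-wise noise of norm at most $C\sqrt n\,\kappa^{-3/2}\log^2\kappa$ with the following property. Any estimator that sees the noisy measurement of $gx$ for every $g\ge0$, together with $g$, has error at least $\sqrt n/4$ with probability at least $1-e^{-n/10}$ over the signs.*

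The signal in (b) is unsaturated and $(8\delta n+1,\delta)$-spread for every $\delta\le1/2$. At the stated noise level, a number of samples polynomial in $\kappa$ covers it at all gains. Hence the exponent $3/2$ in (a) cannot be lowered. The proof is in Appendix E.

## 5 Conclusion

When saturation precedes a generic compression, amplitude invariance identifies a low-dimensional model with one more measurement than supervised recovery needs in the worst case. Injective real-analytic responses have the same effect unless they are polynomials. For clipping, Gaussian matrices and well-spread signals covered by the data, the reconstruction can be learned stably by convex optimization.

Several questions remain. Theorems 1 and 2 are exact statements about noiseless data, and we prove no stability for smooth responses. We do not know whether a polynomial-time method attains the exponent $3/2$. The loss (5) has not been tested experimentally.

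## References

- G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, E. Riegler. Lossless analog compression. *IEEE Trans. Inf. Theory*, 2019.
- G. S. Alberti, D. Poletti, S. Sanna, M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.
- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
- K. Barański, Y. Gutman, A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- A. Bora, E. Price, A. Dimakis. AmbientGAN: generative models from lossy measurements. *ICLR*, 2018.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- D. Chen, J. Tachella, M. Davies. Equivariant imaging: learning beyond the range space. *ICCV*, 2021.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.
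- K. Falconer. *Fractal Geometry*. Wiley, 2013.
- S. Foucart, T. Needham. Sparse recovery from saturated measurements. *Inf. Inference*, 2017.
- S. Gleichman, Y. Eldar. Blind compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- M. Gustafsson. Nonlinear structured-illumination microscopy. *PNAS*, 2005.
- M. Haltmeier, L. Neumann, N. Gruber, G. Hwang. SPLIT: self-supervised partitioning for learned inversion in nonlinear tomography. arXiv:2604.15651, 2026.
- F. Krahmer, R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.
- Y. Kurylev, M. Lassas, G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. *Invent. Math.*, 2018.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
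- P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge, 1995.
- D. Needell, J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 2009.
- T. Sauer, J. Yorke, M. Casdagli. Embedology. *J. Stat. Phys.*, 1991.
- V. Sechaud, L. Jacques, P. Abry, J. Tachella. Learning to reconstruct from saturated data: audio declipping and high-dynamic range imaging. arXiv:2602.22279, 2026.
- V. Sechaud, J. Scanvic, Q. Barthélemy, P. Abry, J. Tachella. Equivariant splitting: self-supervised learning from incomplete data. arXiv:2510.00929, 2025.
- J. Tachella, D. Chen, M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023.
- J. Tachella, M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
- J. Tachella, L. Jacques. Learning to reconstruct signals from binary measurements alone. arXiv:2303.08691, 2023.
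- B. Walder, M. Haltmeier, L. Neumann, N. Gruber, G. Hwang. ELIPPS: exact learning for inverse problems from partial self-supervision. arXiv:2609.23683, 2026.

## A Appendix: Proof of Theorem 1

We begin with a standard counting lemma (cf. Sauer et al., 1991).

**Lemma 1.** *Let $\mathcal M$ be a set of matrices of the same size, each of rank at least $\ell$, with $\dim\mathcal M<\ell$. Then the union of their kernels has Lebesgue measure zero.*

*Proof.* Splitting $\mathcal M$ into countably many parts, we may assume that the $\ell$-th singular value is at least some $\sigma>0$ throughout. It suffices to consider vectors $a$ in the unit ball. Cover $\mathcal M$ by balls with centres $M_i\in\mathcal M$ and radii $r_i$, with $\sum_i r_i^\ell$ arbitrarily small. If $Ma=0$ for some $M$ in the $i$-th ball, then $\|M_ia\|\le r_i$. The set of such $a$ has volume $O((r_i/\sigma)^\ell)$. Sum over $i$. ∎

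By inner regularity, $\eta_\#P$ is carried by a $\sigma$-compact set $U$ with $\dim U\le k$.

**Step 1: good vectors.** For $u\in\mathbb R^n$, let $W(u)$ be the set of vectors
$$\lambda u_S+t\,u_J+u_K,$$
where $(S,J,K)$ is a partition of $\{1,\dots,n\}$ with possibly empty parts, $\lambda$ is rational and $t$ is real. It contains $u$ and is a countable union of lines and points. Call $u$ *good* for $A$ if
$$w\in W(u),\quad u'\in U,\quad Aw=Au'\quad\Longrightarrow\quad w=u'.$$

Fix $u$. The nonzero differences $d=w-u'$ form a set of dimension at most $k+1$, because $\dim(\mathbb R\times U)\le k+1$. For each such $d$, the linear map $A\mapsto Ad$ has rank $m>k+1$ and depends linearly on $d$. By Lemma 1, $u$ is good for almost every $A$.

For $A=B\,\mathrm{diag}(\gamma)$, write $Ad=B\,\mathrm{diag}(d)\gamma$. If $d$ has at least $\ell$ nonzero entries, then $B\,\mathrm{diag}(d)$ has rank at least $\ell$, and Lemma 1 applies. If $d$ has fewer, then $Ad\ne0$ whenever $\gamma$ has no zero entry. So $u$ is good for almost every $\gamma$. The rest of the proof is the same in both cases.

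The pairs $(u,A)$ with $u\in U$ not good form a countable union of projections of $\sigma$-compact sets, hence a Borel set. By Fubini's theorem, almost every $A$ has these two properties:

- there is a $\sigma$-compact set $G\subset U$ of good vectors with $\eta_\#P(G)=1$;
- every vector in $\{-1,0,1\}^n$ is good.

Fix such an $A$. Since $u\in W(u)$, the matrix $A$ is injective on $G$. Its inverse $f:AG\to G$ is Borel because $G$ is $\sigma$-compact. This proves (i).

**Step 2: lowering the gain.** Let $Q$ be as in (ii). The set $\{v:A\eta(v)\notin AG\}$ is $Q$-null, and so are its rational multiples. Hence $Q$-almost every $v$ satisfies
$$A\eta(gv)\in AG\quad\text{for all rational }g>0.\tag{6}$$
We show that (6) implies $\eta(gv)\in G$ for all rational $g>0$.

Let $b_1<\dots<b_r$ be the distinct values of $1/|v_j|$ over the nonzero entries of $v$. Put $b_0=0$ and $b_{r+1}=\infty$. For $g>b_r$ we have $\eta(gv)=\mathrm{sign}(v)$, which is good. By (6) it has the same image as a point of $G$, so it equals that point.

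Now assume the claim for all rational $g>b_i$, where $i\ge1$. Choose a rational $g'\in(b_i,b_{i+1})$. Then $u=\eta(g'v)$ lies in $G$ and is good. Let $S$, $J$ and $K$ be the sets of indices where $|v_j|$ is respectively less than, equal to and greater than $1/b_i$. For rational $g\in(b_{i-1},b_i]$,
$$\eta(gv)=\frac g{g'}\,u_S+\frac g{b_i}\,u_J+u_K\in W(u).$$
By (6) and the goodness of $u$, this vector lies in $G$. Downward induction on $i$ proves the claim.

**Step 3: conclusion.** Taking $g=1$ gives $\eta_\#Q(G)=1$. Both $\eta_\#Q$ and $\eta_\#P$ are therefore the image under $f$ of the common law of the measurements. ∎

## B Appendix: Proofs of Proposition 1 and Corollary 2

### Proof of Proposition 1

Let $P$ be a mixture, with positive weights, of the standard Gaussians on all $k$-dimensional subspaces that have a rational basis. It is approximately scale invariant, and $\dim P\le k$.

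Given $A$, choose a nonzero $z\in\ker A$. After relabelling and a change of sign, $z_1>0$. Put $a=Ae_1\neq0$. Choose $v$ with $v_1>\max_{j>1}|v_j|$ and $Av\notin\mathbb Ra$. Set $x=v+e_1$ and $x'=v-\theta z$, with $\theta>0$ so small that $\|x'\|_\infty<v_1$.

Neither $Ax$ nor $Ax'$ lies in $\mathbb Ra$. So there are $k$-dimensional subspaces $X\ni x$ and $X'\ni x'$ with
$$AX\oplus\mathbb Ra=AX'\oplus\mathbb Ra=\mathbb R^{k+1}.$$
For any such pair of subspaces, there are a unique isomorphism $M:X\to X'$ and a unique linear map $V\xi=\xi+t(\xi)e_1$ on $X$ such that $AM=AV$. Here $Vx=v$ and $Mx=x'$. Hence the open cone
$$O=\Big\{\xi\in X:\ \max\big(\|M\xi\|_\infty,\ \max_{j>1}|\xi_j|\big)<(V\xi)_1<\xi_1\Big\}$$
is nonempty. The maps $M$ and $V$ depend continuously on $(X,X')$, so we may replace $X$ and $X'$ by nearby rational subspaces while keeping $O$ nonempty.

Choose a measure $\nu$ with positive density on $O$ such that $\nu\le P/4$ and $M_\#\nu\le P/4$. Split it as $\nu=\nu_-+\nu_+$ according to whether $(V\xi)_1<1$ or $(V\xi)_1\ge1$. Define
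$$Q=P-\nu_+-M_\#\nu_-+V_\#\nu.$$
This is a probability measure with $\dim Q\le k$. It has the same null sets as $P+V_\#\nu$, so it is approximately scale invariant.

If $(V\xi)_1\ge1$, then $\eta(V\xi)=\eta(\xi)$. Otherwise $V\xi$ and $M\xi$ are both unsaturated. Therefore
$$\eta_\#Q-\eta_\#P=V_\#\nu_--M_\#\nu_-.$$
The image of this signed measure under $A$ is zero, because $AV=AM$. The measure itself is nonzero, because $\nu_-\neq0$ and $\|M\xi\|_\infty<\|V\xi\|_\infty$ on $O$. ∎

### Proof of Corollary 2

We use the energy method of Marstrand and Mattila (Mattila, 1995). Let $\nu=\eta_\#P$, and suppose that $\dim\nu>m_0$.

For each $t$, the set where $\limsup_{r\to0}\nu(B(u,r))/r^t=\infty$ has dimension at most $t$ (Falconer, 2013, Proposition 4.9). So there are $t>m_0$ and a compact set $F$ of positive measure on which $\nu(B(u,r))=O(r^t)$ uniformly. In particular, $\|u-u'\|^{-m_0}$ is $\nu\otimes\nu$-integrable on $F\times F$. Put
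$$I(A,r,\tau)=\tau^{-m_0}\,\nu\otimes\nu\big\{(u,u')\in F\times F:\ \|u-u'\|\le r,\ \|A(u-u')\|\le\tau\big\}.$$
For Gaussian $A$, we have $\mathbb P(\|Az\|\le\tau)=O((\tau/\|z\|)^{m_0})$. Hence $\sup_\tau\mathbb E\,I(A,r,\tau)\to0$ as $r\to0$. By Fatou's lemma along $\tau=1/j$, almost every $A$ satisfies
$$\inf_{r>0}\ \liminf_{j\to\infty}I(A,r,1/j)=0.\tag{7}$$

Suppose that such an $A$ is injective on a set of full measure. Then it is injective on a compact $K\subset F$ with $\nu(K)>0$. For any $r$ and all small $\tau$, the condition $\|A(u-u')\|\le\tau$ implies $\|u-u'\|\le r$ on $K\times K$. Partition $AK$ into $O(\tau^{-m_0})$ cells of diameter at most $\tau$. By the Cauchy–Schwarz inequality, $I(A,r,\tau)$ is bounded below for small $\tau$ by a positive constant independent of $r$. This contradicts (7).

So recovery fails for almost every $A$, contrary to the hypothesis. Hence $\dim\nu\le m_0$. ∎

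## C Appendix: Proof of Theorem 2

**Lemma 2.** *Let $\Omega\subset\mathbb R^a$ be open, and let $\Psi:\Omega\to\mathbb R^b$ be real-analytic with countable level sets. Then $\Omega$ is a countable union of sets on each of which $\Psi$ is injective with a Lipschitz inverse.*

*Proof.* We use induction on $a$, the case $a=0$ being trivial. We may assume that $\Omega$ is connected. By the constant rank theorem, the maximal rank of $D\Psi$ is $a$. So some $a\times a$ minor $J$ is a nonzero analytic function.

Near each point where $J\neq0$, the map $\Psi$ is bi-Lipschitz. At each zero of $J$, some partial derivative of $J$, possibly of order zero, vanishes and has nonzero gradient. The zeros of $J$ thus lie in countably many analytic hypersurfaces. Cover these by countably many bi-Lipschitz analytic charts and apply the induction hypothesis. ∎

Say that a set has *size at most $\beta$* if it is a countable union of bounded sets of upper box-counting dimension at most $\beta$. This property is preserved by subsets, countable unions and locally Lipschitz maps. Sizes add under products and bound the Hausdorff dimension (Falconer, 2013). The measure $\Phi_\#P$ is carried by a $\sigma$-compact set $U$ of size at most $k$.

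**Step 1: good vectors.** Call $u\in U$ *good* for $A$ if both of the following hold.

(a) If $u'\in U$ and $Au'=Au$, then $u'=u$.

(b) If $q>1$ is rational, $A\Phi(v)=Au$, and $A\Phi(q^jv)\in AU$ for $j=1,\dots,p$, then $\Phi(v)=u$.

Fix $u$. Lemma 1 gives (a) for almost every $A$. Suppose that (b) fails. Then there are $u_0=u$ and $u_1,\dots,u_p\in U$ such that
$$d_j=\Phi(q^jv)-u_j\in\ker A\quad(0\le j\le p),\qquad d_0\ne0.$$
These $p+1$ vectors of $\mathbb R^p$ are linearly dependent. So for some $r\in\{1,\dots,p\}$, the vectors $d_0,\dots,d_{r-1}$ are independent and $d_r=\sum_{j<r}\alpha_jd_j$. Equivalently,
$$\Psi(v,\alpha):=\Big(\Phi(q^rv)-\sum_{j<r}\alpha_j\Phi(q^jv),\ \alpha\Big)=\Big(u_r-\sum_{j<r}\alpha_ju_j,\ \alpha\Big).$$

Fix $q$ and $r$. By the assumption on (2), Lemma 2 applies to $\Psi$. Hence $v$ is given by one of countably many locally Lipschitz functions of $(\alpha,u_1,\dots,u_r)$, each defined on a subset of $\mathbb R^r\times U^r$. These functions do not depend on $A$.

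The possible matrices $D=[d_0,\dots,d_{r-1}]$ therefore lie in a fixed set of rank-$r$ matrices of size at most $r(k+1)<rm$. The linear map $A\mapsto AD$ has rank $rm$. By Lemma 1, almost no $A$ annihilates any of these matrices. A union over $q$ and $r$ shows that $u$ is good for almost every $A$.

As in Appendix A, the pairs $(u,A)$ that are not good form a $\sigma$-compact set. By Fubini's theorem, for almost every $A$ there is a $\sigma$-compact set $G$ of good vectors with $\Phi_\#P(G)=1$. By (a), $A$ has a Borel inverse on $G$, which proves (i).

**Step 2: identification.** Let $Q$ be as in (ii). The set $E=\{v:A\Phi(v)\in AG\}$ has $Q(E)=1$. By Definition 2,
$$Q\{v:\ q^jv\in E\text{ for }j=0,\dots,p\}\to1\quad\text{as }q\downarrow1.$$
So for $Q$-almost every $v$, some rational $q>1$ has this property. By (b), $\Phi(v)\in G$. Inverting $A$ on $G$ gives $\Phi_\#Q=\Phi_\#P$. If $\Phi$ is injective, it has a Borel inverse on its range, and $Q=P$.

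**Step 3: entrywise responses.** Let $\psi(t)=\varphi(q^rt)-\sum_{j<r}\alpha_j\varphi(q^jt)$. Its derivative of order $e$ at zero is
$$\varphi^{(e)}(0)\Big(q^{re}-\sum_{j<r}\alpha_jq^{je}\Big).$$
The second factor is nonzero for all large $e$. The first is nonzero for infinitely many $e$, since $\varphi$ is not a polynomial. So $\psi$ is analytic and nonconstant, and its level sets are countable. Since $H$ is injective, the same is true of $v\mapsto\psi(Hv)$, which is the map (2). ∎

## D Appendix: Proof of Theorem 3

We use the following fact (Baraniuk et al., 2008, Lemma 5.1, with a union bound). Fix $K$ subspaces of dimension at most $d$. If $m\ge C(d+\log K)$, then with probability at least $1-2e^{-cm}$,
$$0.9\|z\|^2\le\|Az\|^2\le1.1\|z\|^2\tag{8}$$
on all of them.

Put $u_i=\eta(x_i)$. Apply this fact to the subspaces spanned by three of the $u_i$ and $4s$ coordinate vectors. On the resulting event, (4) also holds. Write $z_{\mathbf i}=u_{i_1}-2u_{i_2}+u_{i_3}$, so that $\|r_{\mathbf i}-Az_{\mathbf i}\|\le4\varepsilon$.

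**Step 1: accepted triples give true relations.** If $\mathbf i$ is accepted, then $\|A(z_{\mathbf i}-w_{\mathbf i})\|\le204\varepsilon$. By (8), $\|z_{\mathbf i}-w_{\mathbf i}\|\le220\varepsilon$. Hence $\mathcal L(u)\le220\varepsilon$. For any $f$, the errors $e_i=f_i-u_i$ satisfy
$$\|e_{i_1}-2e_{i_2}+e_{i_3}\|\le\tau:=\mathcal L(f)+220\varepsilon\quad\text{for every accepted }\mathbf i.\tag{9}$$

**Step 2: sparse triples are accepted.** Suppose that $\|z_{\mathbf i}-w\|\le4\varepsilon$ for an $s$-sparse $w$ with $\|w\|\le5\sqrt n$. By (8), $\|r_{\mathbf i}-Aw\|\le9\varepsilon$. By (4), $\|w_{\mathbf i}-w\|\le181\varepsilon$. Thus
$$\|r_{\mathbf i}-Aw_{\mathbf i}\|\le(9+181\sqrt{1.1})\,\varepsilon\le200\varepsilon.$$

**Step 3: the error along a path.** Let $x=x_i$ be spread and covered. For $g\in[0,R]$, choose an index $i(g)$ with $\|u_{i(g)}-\eta(gx)\|\le\varepsilon$, taking $i(0)=0$ and $i(1)=i$. Put $E(g)=\|e_{i(g)}\|\le2\sqrt n$ and $g_*=1/(2\rho)$.

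For $g\le g_*$, we have $\eta(2gx)=2\eta(gx)$, so the triple $(0,i(g),i(2g))$ is accepted by Step 2. For $g_*<g\le R/2$, the vector (3) is $s$-sparse by Definition 3, so the corresponding triple is accepted too. By (9),
$$E(g)\le\tfrac12E(2g)+\tfrac\tau2\qquad(0<g\le g_*),$$
$$E(g)\le\tfrac12\big[E((1-\delta)g)+E((1+\delta)g)\big]+\tfrac\tau2\qquad(g_*<g\le R/2).$$

**Step 4: a maximum principle.** Define
$$b(g)=\frac{8\tau}{\delta^2}\big(1+\log(1+g/g_*)\big)+\frac{4\sqrt n\,g}{R}.$$
Since $(1+t)^2\ge1+2t$, we have $b(g)\ge\frac12b(2g)+\tau$. For $t\ge1$,
$$\tfrac12\big[\log(1+(1-\delta)t)+\log(1+(1+\delta)t)\big]=\log(1+t)+\tfrac12\log\Big(1-\frac{\delta^2t^2}{(1+t)^2}\Big)\le\log(1+t)-\frac{\delta^2}8.$$
Hence $b(g)\ge\frac12[b((1-\delta)g)+b((1+\delta)g)]+\tau$ for $g>g_*$. Also $b\ge2\sqrt n\ge E$ on $(R/2,R]$.

Let $M=\sup_{(0,R]}(E-b)$, which is finite. If $M>0$, these inequalities give $E-b\le\max(0,M-\tau/2)<M$ everywhere, a contradiction. So $E(1)\le b(1)$, which is the stated bound. ∎

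## E Appendix: Proof of Theorem 4

### Part (a)

Put $q=1+\delta$. Let $g_0<\dots<g_{L+1}$ be consecutive integer powers of $q$, where $g_1$ is the largest power not exceeding $1/\rho$ and $g_{L+1}$ is the largest not exceeding $R$. Then $1$ is one of the $g_j$, $g_L\ge R/3$, and $L\le C\delta^{-1}\log(\rho R)$.

For a signal $x$ as in the statement, define
$$w_j=\eta(g_{j+1}x)-(1+q)\eta(g_jx)+q\,\eta(g_{j-1}x),\qquad j=1,\dots,L.$$
Entry $l$ of $w_j$ vanishes unless $g_{j-1}<1/|x_l|<g_{j+1}$. So each $w_j$ is $s$-sparse, and each coordinate is nonzero in at most two of the $w_j$.

Consider the piecewise linear interpolant of $g\mapsto\eta(gx)$ at the $g_j$, extended linearly to the origin. Its slope jumps by $w_j/(\delta g_j)$ at $g_j$. Its last slope $\beta$ satisfies $\|\beta\|_\infty\le1/g_L\le3/R$. Evaluating it at $g=1$ gives
$$\eta(x)=\beta-\frac1\delta\sum_{j=1}^L\min(1,1/g_j)\,w_j.\tag{10}$$

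**The estimator.** Split the rows into two halves and multiply by $\sqrt2$. This gives normalized Gaussian matrices $A'$ and $A''$, with data $y_i'$ and $y_i''$. For every sequence $(i_0,\dots,i_{L+1})$ of sample indices, form a candidate as follows.

1. Compute $\hat w_j=\Delta\big(y'_{i_{j+1}}-(1+q)y'_{i_j}+qy'_{i_{j-1}}\big)$, using $A'$.
2. In each coordinate, keep the two entries of largest magnitude among $\hat w_1,\dots,\hat w_L$ and set the others to zero. Call the result $\tilde w_j$.
3. Substitute $\tilde w_j$ for $w_j$ and $0$ for $\beta$ in (10).

For sample $i$, return the candidate $\hat u$ that minimizes $\|A''\hat u-y''_i\|$.

**One candidate is accurate.** Work on the event (8) of Appendix D for $A'$. Take a sequence with $\|\eta(x_{i_j})-\eta(g_jx)\|\le\varepsilon$ for all $j$. As in Step 2 there, $\|\hat w_j-w_j\|\le C\varepsilon$.

Fix a coordinate $l$ and regard the entries as vectors indexed by $j$. Since $\tilde w_{\cdot l}$ is a best 2-sparse approximation of $\hat w_{\cdot l}$, and $w_{\cdot l}$ is 2-sparse,
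$$\|\tilde w_{\cdot l}-w_{\cdot l}\|_1\le2\|\tilde w_{\cdot l}-w_{\cdot l}\|_2\le4\|\hat w_{\cdot l}-w_{\cdot l}\|_2.$$
Square and sum over $l$. By (10), this candidate is within $C\sqrt L\,\varepsilon/\delta+3\sqrt n/R$ of $\eta(x)$.

**Selection.** Because the noise is row-wise, the candidates are independent of $A''$. There are at most $(N+1)^{L+3}$ differences between a candidate and some $\eta(x_i)$. By the assumption on $m$, the matrix $A''$ satisfies (8) on all of them with probability at least $1-2e^{-cm}$. The error of the selected candidate is then at most $C$ times the smallest error, plus $C\varepsilon$. ∎

### Part (b)

Let $L=\lfloor c_0\kappa/\log\kappa\rfloor$, with $c_0$ a small constant, and put $\varepsilon_0=\sqrt{n\kappa}/L^2$. The path $g\mapsto\eta(gx)$ is linear on $[0,1]$ and constant on $[2,\infty)$. Divide $[1,2]$ into $L$ equal intervals.

On each interval, the path differs from its chord only on a block of at most $2n/L$ coordinates, and by at most $1/L$ in each. These blocks do not depend on the signs.

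A Gaussian submatrix with $d$ columns has norm at most $2+\sqrt{d/m}$ with probability at least $1-e^{-m/2}$ (Davidson and Szarek, 2001). So with probability at least $1-e^{-cm}$, we have $\|A\|\le3\sqrt\kappa$, and $A$ has norm at most $4\sqrt{\kappa/L}$ on every block. On this event, $A\eta(gx)$ is within $6\varepsilon_0$ of its piecewise linear interpolant.

Round each entry of $A\eta(gx)$ at the $L+1$ nodes to the grid $(\varepsilon_0/\sqrt m)\mathbb Z$. Interpolate linearly, starting from zero at $g=0$ and remaining constant after $g=2$. Give this curve to the learner. The resulting noise is row-wise, with norm at most
$$7\varepsilon_0\le C\sqrt n\,\kappa^{-3/2}\log^2\kappa.$$

The node values lie in a ball of radius $3\sqrt{n\kappa}+\varepsilon_0$, which contains at most $(CL^2)^m$ grid points. So the learner sees one of at most $(CL^2)^{m(L+1)}$ curves. This number is at most $e^{n/100}$ when $c_0$ is small enough.

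Since $|x_l|\ge1/2$, an estimate within $\sqrt n/4$ of $x$ has fewer than $n/4$ wrong signs. By Hoeffding's inequality, a fixed estimate achieves this with probability at most $e^{-n/8}$. Condition on any randomness of the estimator and take a union bound over the curves. The probability of success is at most $e^{n/100-n/8}\le e^{-n/10}$. ∎
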